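\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\Ht}{\mathcal H_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ex}{\mathfrak e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\title{A Weyl Law for $\Ht$ Optimality:\\ Model Reduction of Parabolic Systems\\ with Distributed Inputs and Outputs}
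\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic behavior of the globally optimal $\Ht$ model reduction error for parabolic control systems whose inputs and outputs are functions of space. Consider a stable parabolic system of order $m$ with smooth coefficients on a bounded Lipschitz domain in $\R^d$. Let its control and observation operators be bounded, of orders $-\beta$ and $-\gamma$, with $m+2\beta+2\gamma>d$. We prove that the squared optimal error at order $r$, multiplied by $r^{(m+2\beta+2\gamma)/d-1}$, has a limit that depends only on the principal symbols. For a scalar principal part, the limit is given by an explicit phase space volume. If this principal part is real and the limit is positive, we also find the limiting distribution of the optimal interpolation points. For systems, a two-component example shows that the Weyl constant is not the integral of any local density, in contrast to the law for eigenvalues. Finally, for the Dirichlet heat equation on a convex or $C^2$ domain, with control and observation regions at positive distance, the logarithm of the optimal error has exact order $-r^{1/d}$.
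\end{abstract}

\section{Introduction}

Many control problems for partial differential equations (PDEs) have the form
\begin{equation}\label{eq:sys}
\dot v(t)=-\cA v(t)+\cB u(t),\qquad y(t)=\cC v(t),
\end{equation}
where the input $u(t)$ and output $y(t)$ belong to Hilbert spaces $U$ and $Y$. The transfer function is $\cG(s)=\cC(s+\cA)^{-1}\cB$. A reduced model of order $r$ has transfer function $\cG_r(s)=\cC_r(s-\mathbf A_r)^{-1}\cB_r$, with a Hurwitz matrix $\mathbf A_r\in\C^{r\times r}$ and bounded operators $\cB_r$, $\cC_r$. The $\Ht$ distance controls the peak output error for inputs of unit energy. This leads to the quantity
\[
E_r(\cG):=\inf\{\|\cG-\cG_r\|_{\Ht}\mid \cG_r\text{ has order at most }r\}.
\]

In finite dimensions, a minimizer with simple poles is a tangential Hermite interpolant of $\cG$ at the mirror images of these poles \cite{ML,GAB}. Tilki, Breiten and G\"u\u{g}ercin \cite{TBG} extended this characterization to infinite dimensional $U$ and $Y$, and proposed that optimal reduction be carried out on the PDE itself. The conditions are implicit and only necessary. They leave two basic questions open: how many states does a given accuracy require, and where are the optimal interpolation points? We answer both asymptotically, directly from the coefficients of the PDE.

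For scalar transfer functions these questions have a long history. Power rates of rational approximation are described by Besov smoothness, see \cite{Peller}. Baratchart, Stahl and Yattselev \cite{BSY} found the $r$th root asymptotics of the $\Ht$ error, and the distribution of the optimal poles, for algebraic functions. Pushnitski and Yafaev \cite{PY} obtained exact power asymptotics in the Hankel norm, where the optimal error is a singular value. Lower bounds for the $\Ht$ error are given in \cite{BCQ,BBC}. For parabolic systems with finitely many inputs or outputs, quadrature arguments give fast decay of Hankel singular values and Gramian eigenvalues \cite{Opmeer,GK}. Error formulas for particular reductions of distributed systems appear in \cite{ZZ}. We know of no earlier exact asymptotics of $E_r$ for infinite dimensional $U$ and $Y$, beyond the elementary case in which $\cA,\cB,\cC$ are diagonal in a common orthonormal basis. The obstacle is that $E_r$ is the value of a nonconvex problem, with no known spectral formula.

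Our main results concern the parabolic systems of Definition~\ref{def:par}. They have order $m$ in dimension $d$, and $\cB,\cC$ have orders $-\beta,-\gamma$, where $\nu:=m/2+\beta+\gamma>d/2$. The contributions are as follows:
\begin{itemize}
\item in Theorem~\ref{thm:weyl}, we prove the Weyl law
\[
\lim_{r\to\infty}r^{2\nu/d-1}E_r(\cG)^2=\frac{d}{2\nu-d}\,V^{2\nu/d},
\]
where $V$ depends only on the principal symbols and is an explicit phase space volume if the principal part is scalar;
\item in Theorem~\ref{thm:points}, for a real scalar principal part and $V>0$, we determine the limiting distribution of the interpolation points of every sequence of optimal models;
\item in Theorem~\ref{thm:nonlocal}, we show that for systems $V$ is not additive over the domain, so that no local formula for it exists;
\item in Theorem~\ref{thm:sep}, we prove $\log(1/E_r)\asymp r^{1/d}$ for the Dirichlet heat equation on a convex or $C^2$ domain with separated control and observation regions.
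\end{itemize}

Two familiar ideas enter the proof of the Weyl law. The first is to freeze coefficients up to errors of small rank and small norm, as in the work of Birman and Solomyak \cite{BS} and in the theory of locally Toeplitz sequences \cite{Tilli}. The second is to expand a resolvent along a contour, in the spirit of \cite{Opmeer,GK}. We combine them so that McMillan degree takes the place of rank. The frozen problem still does not split into independent pieces, and we obtain its limit by a subadditivity argument.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:weyl} proves the Weyl law and the distribution theorem, and applies them to the heat equation of \cite{TBG}. Section~\ref{sec:beyond} treats nonlocality and separated regions. Two longer proofs are in the appendix.

\section{Mathematical preliminaries and notation}\label{sec:pre}

Hilbert spaces are complex and separable. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $s_j(T)=\inf\{\|T-F\|\mid\rank F<j\}$. The letter $C$ denotes constants that may change from line to line.

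If $\cG$ has impulse response $\mathbf g$, then $\|\cG\|_{\Ht}^2=\int_0^\infty\|\mathbf g(t)\|_2^2\dd t$. Thus the operator
\[
\cO_\cG\colon U\to L_2(\R_+;Y),\qquad \cO_\cG u=\mathbf g(\cdot)u,
\]
satisfies $\|\cO_\cG\|_2=\|\cG\|_{\Ht}$. Let $S_t$ be the left shift semigroup on $L_2(\R_+;Y)$, and let $\cK(\cG)$ be the smallest closed shift invariant subspace containing the range of $\cO_\cG$. By the standard shift realization, the minimal order of $\cG$ is $\deg\cG=\dim\cK(\cG)$. When this is finite, the poles are the eigenvalues of the generator of $S_t$ on $\cK(\cG)$. The condition $\deg\cG\le r$ is equivalent to the vanishing of all determinants $\det(\langle S_{t_i}\cO_\cG u_i,f_j\rangle)_{i,j=0}^r$. It is therefore weakly closed, and the infimum defining $E_r$ is attained. We will use the contraction
\[
L:=\int_0^\infty e^{-t}S_t\dd t,
\]
which preserves every closed shift invariant subspace.

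For a system $\cG$ and a compact operator $T$, define
\[
\Phi(\cG):=\min_{r\ge0}\bigl(E_r(\cG)^2+r\bigr),\qquad
\varphi(T):=\sum_j\min(s_j(T)^2,1).
\]
By the Eckart--Young theorem, $\varphi(T)=\min_F(\|T-F\|_2^2+\rank F)$. Since degree and rank are subadditive, $\Phi^{1/2}$ and $\varphi^{1/2}$ satisfy the triangle inequality. Moreover,
\[
\varphi(\cO_\cG)\le\Phi(\cG)\le\|\cG\|_{\Ht}^2,\qquad
\Phi\Bigl(\bigoplus_i\cG_i\Bigr)\le\sum_i\Phi(\cG_i),
\]
and deleting summands from a direct sum does not increase $\Phi$. With $W=\cO_\cG\cO_\cG^*$, the shift realization gives
\begin{equation}\label{eq:proj}
\Phi(\cG)=\inf_P\cost_W(P),\qquad \cost_W(P):=\tr((I-P)W)+\tr P,
\end{equation}
where $P$ runs over finite rank orthogonal projections with shift invariant range.

\begin{lemma}\label{lem:excess}
Let $W\ge0$ be of trace class with eigenvalues $w_j$, and let $P_0=\one_{(1,\infty)}(W)$. For a finite rank orthogonal projection $P$, put $\ex=\tr(|W-I|(P-P_0)^2)$. Then, for $0<t\le1$,
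\[
\cost_W(P)=\sum_j\min(w_j,1)+\ex,\qquad
\|P-P_0\|_2^2\le\frac{\ex}{t}+\#\{j\mid|w_j-1|<t\}.
\]
\end{lemma}
\begin{proof}
For every bounded $M$ commuting with $P_0$, expanding the square gives
\begin{equation}\label{eq:square}
\tr(M(P-P_0))=\tr\bigl(M(I-2P_0)(P-P_0)^2\bigr).
\end{equation}
The choice $M=I-W$ proves the identity. For the inequality, split the spectrum of $W$ according to whether $|w-1|<t$, and use $\|P-P_0\|\le1$.
\end{proof}

We next introduce a basis adapted to phase space, whose points we write as $z=(x,\xi)\in\R^d\times\R^d$. For $0<h\le1$, divide phase space into the cells
\[
\sqrt h\,(j+[0,1)^d)\times2\pi\sqrt h\,(k+[0,1)^d),\qquad j,k\in\mathbb Z^d,
\]
each of volume $(2\pi h)^d$. Let $\Lambda_h$ be the set of their centers. If $z$ lies in the cell $Q\times\Xi$, let $z_h=(x_h,\xi_h)$ be its center and put
\[
e_z^h(y):=h^{-d/4}\one_Q(y)e^{i\xi_h\cdot y/h}.
\]
The wave packets $e_z^h$, $z\in\Lambda_h$, form an orthonormal basis of $L_2(\R^d)$. For a matrix function $t$, we denote by $[t]_h$ the block diagonal operator that acts as $t(z)$ on $e^h_z\otimes\C^p$, $z\in\Lambda_h$.

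At most $C(R/h)^d$ centers have $|\xi|\le R$ and $x$ in a fixed bounded set, for every $R>0$. Also $|\xi|\le2|\xi_h|$. Suppose that $F$ is almost everywhere continuous, has bounded support in $x$, and satisfies $|F|\le C\min(1,|\xi|^{-\kappa})$ with $\kappa>d$. Then dominated convergence gives
\begin{equation}\label{eq:riemann}
h^d\sum_{z\in\Lambda_h}F(z)=(2\pi)^{-d}\!\int F(z_h)\dd z\longrightarrow(2\pi)^{-d}\!\int F(z)\dd z\qquad(h\to0).
\end{equation}

A bounded family of operators $T_h$ \emph{has symbol} $t$ if $t$ is bounded and almost everywhere continuous and if, for almost every $z$,
\[
\|T_he_z^h-e_z^ht(z)\|+\|T_h^*e_z^h-e_z^ht(z)^*\|\to0 .
\]
Here $e_z^h$ is viewed as the map $v\mapsto e_z^hv$ on constant vectors. Symbols respect sums, products and uniform limits. Operators on $L_2(\Omega)$ are extended by zero to $L_2(\R^d)$.

\section{A Weyl law for the optimal $\Ht$ error}\label{sec:weyl}

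\subsection{The model reduction problem for parabolic systems}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. The state, input and output spaces are $L_2(\Omega;\C^n)$, $L_2(\Omega;\C^p)$ and $L_2(\Omega;\C^q)$.

\begin{definition}\label{def:order}
A bounded operator $T$ between two such spaces has \emph{order} $-\beta\le0$ and \emph{principal symbol} $t$ if the following hold.
\begin{enumerate}
\item We have $s_j(T)\le Cj^{-\beta/d}$. The function $t$ is positively homogeneous of degree $-\beta$ in $\xi$, and $\|t(x,\xi)\|\le C\one_\Omega(x)|\xi|^{-\beta}$.
\item For each $\varepsilon>0$ there is a bounded family $T_{h,\varepsilon}$ whose symbol equals $t$ for $|\xi|\ge\varepsilon$, such that $\rank(h^{-\beta}T-T_{h,\varepsilon})\le C(\varepsilon/h)^d$, with $C$ independent of $h$ and $\varepsilon$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:par}
We call \eqref{eq:sys} a \emph{parabolic system} if the following hold.
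\begin{enumerate}
\item The domain of $\cA$ contains $C_c^\infty(\Omega;\C^n)$. On its domain, $\cA$ acts in the sense of distributions as a differential operator of order $m\ge1$ with coefficients in $C^\infty(\Omega)$ and principal symbol $a(x,\xi)$.
\item The operator $-\cA$ generates an exponentially stable analytic semigroup, and on the domain of $\cA$,
\begin{equation}\label{eq:elliptic}
\|v\|_{H^1(\Omega)}\le C\|\cA v\|^{1/m}\|v\|^{1-1/m}.
\end{equation}
\item The operators $\cB$ and $\cC$ have orders $-\beta$ and $-\gamma$, with principal symbols $b$ and $c$.
\end{enumerate}
We put $\nu:=m/2+\beta+\gamma$.
\end{definition}

The first two conditions hold for every operator with smooth coefficients defined by a bounded coercive form on a closed subspace of $H^{m/2}(\Omega;\C^n)$ containing $C_c^\infty$, where $m$ is even. No self-adjointness is needed. Multiplication by a bounded, almost everywhere continuous matrix function has order zero; this includes indicator functions of control and observation patches. Remark~\ref{rem:sob} adds Sobolev norms.

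The embedding $H^1(\Omega)\subset L_2(\Omega)$ has singular values $O(j^{-1/d})$. So $\|v\|\le Cj^{-1/d}\|v\|_{H^1}$ on a subspace of codimension less than $j$, and \eqref{eq:elliptic} yields
\begin{equation}\label{eq:Ainv}
s_j(\cA^{-1})\le Cj^{-m/d}.
\end{equation}
We rescale the system by
\[
\cA_h=h^m\cA,\quad\cB_h=h^{-\beta}\cB,\quad\cC_h=h^{-\gamma}\cC,\quad
\cG_h(s)=\cC_h(s+\cA_h)^{-1}\cB_h .
\]
A change of the time variable shows that
\begin{equation}\label{eq:scale}
E_r(\cG_h)=h^{-\nu}E_r(\cG).
\end{equation}
There are $\vartheta\in(\pi/2,\pi)$ and $M$ such that $\|(s+\cA_h)^{-1}\|\le M/|s|$ for $|\arg s|\le\vartheta$ and all $h$.

\begin{lemma}\label{lem:res}
Let $x\in\Omega$, $\xi\ne0$, $s\neq0$ and $|\arg s|\le\vartheta$. Then
\[
\|(s+a(x,\xi))^{-1}\|\le M/|s|,\qquad\|a(x,\xi)^{-1}\|\le C|\xi|^{-m}.
\]
The family $(s+\cA_h)^{-1}$ has symbol $\one_\Omega(s+a)^{-1}$, with convergence at every $z$ such that $x\notin\partial\Omega$.
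\end{lemma}
\begin{proof}
Take $0\ne\chi\in C_c^\infty((-\frac12,\frac12)^d)$ and put $f_h(y)=\chi((y-x_h)/\sqrt h)e_z^h(y)$. For small $h$, this function belongs to $C_c^\infty(\Omega)$. We have $\|f_h\|=\|\chi\|$ and $h\|\nabla f_h\|\to|\xi|\|\chi\|$, and differentiation gives
\[
\|\cA_hf_h-f_ha(z)\|\to0 .
\]
Applying the resolvent bound and \eqref{eq:elliptic} to $f_hv$, $v\in\C^n$, proves the two estimates. It also follows that $\|(s+\cA_h)^{-1}f_h-f_h(s+a(z))^{-1}\|\to0$. Since $\|f_h-e_z^h\|=\|\chi-1\|_{L_2((-1/2,1/2)^d)}$ can be made arbitrarily small, we may replace $f_h$ by $e_z^h$. The same argument applies to $\cA^*$, which acts on test functions as the formal adjoint. For $x\notin\overline\Omega$ the claim is trivial.
\end{proof}

\begin{remark}\label{rem:sob}
Let $\Delta_\omega$ be the Dirichlet Laplacian of a Lipschitz domain $\omega\subset\Omega$, and let $\beta>0$. Then $(-\Delta_\omega)^{-\beta/2}$ has order $-\beta$ and principal symbol $\one_\omega|\xi|^{-\beta}$. Indeed, take $T_{h,\varepsilon}=\max(-h^2\Delta_\omega,\varepsilon^2)^{-\beta/2}$. This is a uniform limit of polynomials in $(1-h^2\Delta_\omega)^{-1}$ without constant term, so Lemma~\ref{lem:res} gives its symbol. The rank bound follows from \eqref{eq:Ainv}. Orders add under products. In particular, the input space $H_0^1(\omega)$ with norm $\|\nabla u\|$ corresponds to $\cB=(-\Delta_\omega)^{-1/2}$.
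\end{remark}

\subsection{Freezing the coefficients}

From now on, assume $2\nu>d$. To each point of phase space with $x\in\Omega$ and $\xi\neq0$ we attach the finite dimensional system
\[
g(z)(s):=c(z)(s+a(z))^{-1}b(z),
\]
and we set $g(z)=0$ elsewhere. By Lemma~\ref{lem:res}, $g(z)$ is stable, has degree at most $n$, and satisfies $\|g(z)\|_{\Ht}\le C|\xi|^{-\nu}$. It is almost everywhere continuous in $z$. The \emph{frozen system} is
\[
\cD_h:=[g]_h=\bigoplus_{z\in\Lambda_h}g(z).
\]
We want to replace $\cG_h$ by $\cD_h$. For this we expand both in the same rational functions.

Let $\Gamma$ be the boundary of the sector $|\arg\zeta|\le\vartheta$, oriented upwards. Cut it into segments $\Gamma_l$ at the points $\varrho^je^{\pm i\vartheta}$, $j\in\mathbb Z$. Let $\zeta_l$ be the endpoint of $\Gamma_l$ nearer to zero, and put $\rho_l=|\Re\zeta_l|$. We choose $\varrho>1$ so close to one that $\Gamma_l$ has length at most $\rho_l/2$. For $k\ge0$, define
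\[
\psi_{lk}(s)=\frac{\rho_l^{k+1/2}}{(s-\zeta_l)^{k+1}},\qquad
f_{lk}(A)=\frac{\rho_l^{-k-1/2}}{2\pi i}\int_{\Gamma_l}(\zeta-\zeta_l)^k(\zeta+A)^{-1}\dd\zeta .
\]

\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item If $\sum_{l,k}(k+1)^2\varphi(R_{lk})<\infty$, then $\sum_{l,k}\psi_{lk}R_{lk}$ converges in $\Ht$, and
\[
\Phi\Bigl(\sum_{l,k}\psi_{lk}R_{lk}\Bigr)\le C\sum_{l,k}(k+1)^2\varphi(R_{lk}).
\]
\item For $\Re s>0$ we have $\cG_h=\sum\psi_{lk}R^h_{lk}$ and $\cD_h=\sum\psi_{lk}\widetilde R^h_{lk}$, where
\[
R^h_{lk}=\cC_hf_{lk}(\cA_h)\cB_h,\qquad\widetilde R^h_{lk}=[c\,f_{lk}(a)\,b]_h .
\]
For $|\tau|\le\frac12$, both of these operators satisfy
\begin{equation}\label{eq:sv}
s_j\le C\,2^{-k}\rho_l^{\tau}(h^dj)^{-(\nu+\tau m)/d},
\end{equation}
with $C$ independent of $h,j,l,k$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the imaginary axis, $|\psi_{lk}(i\omega)|\le C\rho_l^{1/2}/(|\omega|+\rho_l)$. Hence, for $\rho_l\le\rho_{l'}$,
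\[
|\langle\psi_{lk},\psi_{l'k}\rangle|\le C(\rho_l/\rho_{l'})^{1/2}\bigl(1+\log(\rho_{l'}/\rho_l)\bigr).
\]
The Schur test in $l$ and the Cauchy--Schwarz inequality in $k$ give
\[
\Bigl\|\sum\psi_{lk}T_{lk}\Bigr\|_{\Ht}^2\le C\sum(k+1)^2\|T_{lk}\|_2^2
\]
for any operators $T_{lk}$. Split $R_{lk}=F_{lk}+T_{lk}$, where $F_{lk}$ carries the singular values larger than one. Only finitely many $F_{lk}$ are nonzero, and $\deg(\psi_{lk}F_{lk})\le(k+1)\rank F_{lk}$. This proves the first assertion.

For the second, let $A$ be either $\cA_h$ or $[a]_h$, the latter acting on the packets with $x\in\Omega$. Both are invertible and obey the resolvent bound with constant $M$. Cauchy's formula reads
\[
(s+A)^{-1}=\frac1{2\pi i}\int_\Gamma\frac{(\zeta+A)^{-1}}{s-\zeta}\dd\zeta,\qquad\Re s>0.
\]
Expanding $1/(s-\zeta)$ in a geometric series about $\zeta_l$ on each segment gives $(s+A)^{-1}=\sum\psi_{lk}(s)f_{lk}(A)$. The series converges in norm, because
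\begin{equation}\label{eq:fbound}
\|f_{lk}(A)\|\le C2^{-k}\rho_l^{-1/2},\qquad\|Af_{lk}(A)\|\le C2^{-k}\rho_l^{1/2}.
\end{equation}
In both cases $s_j(A^{-1})\le C(h^dj)^{-m/d}$, by \eqref{eq:Ainv} or by counting centers. A weighted geometric mean of the bounds in \eqref{eq:fbound} therefore gives
\[
s_j(f_{lk}(A))\le C2^{-k}\rho_l^\tau(h^dj)^{-(1/2+\tau)m/d}.
\]
Likewise, $\cB_h$ and $[b]_h$ satisfy $s_j\le C(h^dj)^{-\beta/d}$, and $\cC_h$ and $[c]_h$ satisfy $s_j\le C(h^dj)^{-\gamma/d}$. The product inequality for the numbers $s_j$ now proves \eqref{eq:sv}.
\end{proof}

\begin{lemma}\label{lem:coef}
For fixed $l$ and $k$, we have $h^d\varphi(R^h_{lk}-\widetilde R^h_{lk})\to0$ as $h\to0$.
\end{lemma}
The proof is in Appendix~\ref{app:coef}. With it, we can compare the two systems.

\begin{theorem}[Freezing]\label{thm:freeze}
For a parabolic system with $2\nu>d$, both $\cG_h$ and $\cD_h$ belong to $\Ht$, and $h^d\Phi(\cG_h-\cD_h)\to0$ as $h\to0$.
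\end{theorem}
\begin{proof}
If $s_j(T)\le w(h^dj)^{-\kappa}$ with $\kappa>\frac12$, then
\begin{equation}\label{eq:weak}
h^d\varphi(T)\le\int_0^\infty\min(1,w^2t^{-2\kappa})\dd t=C_\kappa w^{1/\kappa}.
\end{equation}
Choose $\tau_0\in(0,\frac12)$ with $\nu-\tau_0m>d/2$. Apply \eqref{eq:sv} with $\tau=\tau_0$ if $\rho_l\le1$, and with $\tau=-\tau_0$ otherwise. For some $\eta>0$ this gives, uniformly in $h$,
\[
h^d\varphi(R^h_{lk})+h^d\varphi(\widetilde R^h_{lk})\le C2^{-\eta k}\min(\rho_l,\rho_l^{-1})^\eta .
\]
The right-hand side is summable against $(k+1)^2$. Lemma~\ref{lem:atoms} thus shows that both systems are in $\Ht$ and that
\[
h^d\Phi(\cG_h-\cD_h)\le C\sum_{l,k}(k+1)^2h^d\varphi(R^h_{lk}-\widetilde R^h_{lk}).
\]
This tends to zero by Lemma~\ref{lem:coef} and dominated convergence.
\end{proof}

\subsection{Asymptotics of the optimal error}

Put $w_i(z):=s_i(\cO_{g(z)})^2$ for $i=1,\dots,n$. These are the leading eigenvalues of $b^*Qb$, where $Q$ solves the $n\times n$ Lyapunov equation $a^*Q+Qa=c^*c$. They are homogeneous of degree $-2\nu$ in $\xi$.

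\begin{theorem}[Weyl law]\label{thm:weyl}
Let $\cG$ be the transfer function of a parabolic system with $2\nu>d$, and let $\theta=d/(2\nu)$. Then the limit
\[
V=V(\cG):=(1-\theta)\lim_{h\to0}h^d\Phi(\cD_h),
\]
which involves only the principal symbols, exists, and
\begin{equation}\label{eq:weyl}
\lim_{r\to\infty}r^{2\nu/d-1}E_r(\cG)^2=\frac d{2\nu-d}\,V^{2\nu/d}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
\frac1{(2\pi)^d}\sum_{i=1}^n\vol\{w_i>1\}\le V\le\frac{1-\theta}{(2\pi)^d}\int\Phi(g(z))\dd z<\infty .
\end{equation}
In particular, $V>0$ unless $g$ vanishes almost everywhere. If the principal part is scalar, that is, $a(z)=\alpha(z)I$ with $\alpha(z)\in\C$, then
\begin{equation}\label{eq:scalar}
V=\frac1{(2\pi)^d}\sum_{i=1}^n\vol\bigl\{z\in\Omega\times\R^d\bigm| s_i(c(z)b(z))^2>2\Re\alpha(z)\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
Put $K_h=h^d\Phi(\cD_h)$. We first show that $K_h$ converges. Since
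\[
\Phi(g(z))\le C\one_\Omega(x)\min(1,|\xi|^{-2\nu}),
\]
it is bounded by \eqref{eq:riemann}. Fix $h$, let $h'<h$, and consider $\cD'=\bigoplus_{z\in\Lambda_{h'}}g(z_h)$. Each $h$-cell contains at most $N=\lfloor\sqrt{h/h'}+1\rfloor^{2d}$ points of $\Lambda_{h'}$. Hence $\cD'$ arises from $N$ copies of $\cD_h$ by deleting summands. It follows that $\Phi(\cD')\le N\Phi(\cD_h)$, and $h'^dN\to h^d$ as $h'\to0$. On the other hand, \eqref{eq:riemann} gives
\[
\limsup_{h'\to0}h'^d\Phi(\cD_{h'}-\cD')\le(2\pi)^{-d}\int\Phi(g(z)-g(z_h))\dd z=:\eta_h^2 .
\]
The triangle inequality now yields
\[
\limsup_{h'\to0}K_{h'}^{1/2}\le K_h^{1/2}+\eta_h .
\]
By dominated convergence, $\eta_h\to0$ as $h\to0$. So $\limsup K_h\le\liminf K_h$, and $K:=\lim K_h$ exists. We have $V=(1-\theta)K$.

By Theorem~\ref{thm:freeze}, also $h^d\Phi(\cG_h)\to K$. With $\lambda=h^{2\nu}$ and \eqref{eq:scale}, this says that
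\[
\mu(\lambda):=\min_r\bigl(E_r(\cG)^2+\lambda r\bigr)=(K+o(1))\lambda^{1-\theta}\qquad(\lambda\to0).
\]
Let $r(\lambda)$ be a minimizer. For every $t>0$ we have $\mu(t\lambda)\le\mu(\lambda)+(t-1)\lambda r(\lambda)$. Let $\lambda\to0$, and then $t\to1$ from both sides. We obtain
\[
\lambda^\theta r(\lambda)\to V,\qquad\lambda^{\theta-1}E_{r(\lambda)}^2\to K-V=\theta K .
\]
Suppose $V>0$, and put $\lambda_\pm=((1\pm\varepsilon)V/r)^{1/\theta}$. For large $r$ we have $r(\lambda_+)\le r\le r(\lambda_-)$. As $E_r$ is nonincreasing and $\varepsilon$ is arbitrary, $E_r^2\sim\theta K(V/r)^{1/\theta-1}$. This is \eqref{eq:weyl}. If $V=0$, take $\lambda=r^{-1/\theta}$. Then $r(\lambda)\le r$ for large $r$, so $E_r^2\le\mu(\lambda)=o(r^{1-1/\theta})$.

It remains to estimate $V$. We have
\[
\sum_{z\in\Lambda_h}\sum_i\min(w_i(z),1)=\varphi(\cO_{\cD_h})\le\Phi(\cD_h)\le\sum_{z\in\Lambda_h}\Phi(g(z)).
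\]
Homogeneity gives $\vol\{w_i>t\}=t^{-\theta}\vol\{w_i>1\}$, and therefore
\[
(1-\theta)\int\min(w_i,1)\dd z=\vol\{w_i>1\}.
\]
Now \eqref{eq:bounds} follows from \eqref{eq:riemann}. If $a=\alpha I$, then $g=cb/(s+\alpha)$ and $w_i=s_i(cb)^2/(2\Re\alpha)$. Truncating the singular value decomposition of $cb$ shows that $\Phi(g)\le\sum_i\min(w_i,1)$. The two bounds in \eqref{eq:bounds} then coincide, which proves \eqref{eq:scalar}.
\end{proof}

\begin{remark}\label{rem:sharp}
The condition $2\nu>d$ cannot be dropped. Suppose $\beta=\gamma=0$ and $m\le d$, and that $g$ does not vanish almost everywhere. Then $\cG\notin\Ht$. Indeed, Lemma~\ref{lem:res} and Fatou's lemma give
\[
\liminf_{h\to0}h^{d-m}\|\cG\|_{\Ht}^2=\liminf_{h\to0}\frac1{(2\pi)^d}\int\|\cG_he_z^h\|_{\Ht}^2\dd z\ge\frac1{(2\pi)^d}\int\|g(z)\|_{\Ht}^2\dd z,
\]
and the last integral diverges by homogeneity.
\end{remark}

\subsection{Distribution of the optimal interpolation points}

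For an optimal model with poles $\lambda_j$, the conditions of \cite{TBG} prescribe interpolation at $\sigma_j=-\overline{\lambda_j}$. The next theorem locates these points. It makes no assumption on the multiplicity of the poles.

\begin{theorem}[Optimal interpolation points]\label{thm:points}
In the setting of Theorem~\ref{thm:weyl}, assume that $a=\alpha I$ with $\alpha$ real and that $V>0$. Let $\cG_r$ be stable models of order at most $r$ with $\|\cG-\cG_r\|_{\Ht}/E_r(\cG)\to1$. Let $\sigma_j^{(r)}$ be the mirror images of the poles of $\cG_r$, counted with their algebraic multiplicity in a minimal realization. Then, for every bounded continuous function $F$ on $\C$,
\[
\lim_{r\to\infty}\frac1r\sum_jF\bigl((V/r)^{m/d}\sigma_j^{(r)}\bigr)=\frac1{(2\pi)^dV}\sum_{i=1}^n\int_{\{w_i>1\}}F(\alpha(z))\dd z .
\]
\end{theorem}
\begin{proof}
Let $h=(V/r)^{1/d}$, and let $\mathcal F_h(s)=h^{-\beta-\gamma-m}\cG_r(h^{-m}s)$ be the rescaled model. By \eqref{eq:scale} and \eqref{eq:weyl},
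\[
\|\cG_h-\mathcal F_h\|_{\Ht}^2+\deg\mathcal F_h\le\frac r{1-\theta}+o(r).
\]
By Theorem~\ref{thm:freeze}, we can write $\cG_h-\cD_h=\mathcal E_h+\mathcal N_h$ with $\|\mathcal E_h\|_{\Ht}^2+\deg\mathcal N_h=o(r)$. Let $P_1$ and $P$ be the orthogonal projections onto $\cK(\mathcal F_h)$ and $\cK(\mathcal F_h)+\cK(\mathcal N_h)$. Put $W=\cO_{\cD_h}\cO_{\cD_h}^*$. Since
\[
(I-P)\cO_{\cD_h}=(I-P)\cO_{\cG_h-\mathcal F_h-\mathcal E_h},
\]
we get $\cost_W(P)\le r/(1-\theta)+o(r)$.

In the scalar case, the proof of Theorem~\ref{thm:weyl} shows that $\varphi(\cO_{\cD_h})=r/(1-\theta)+o(r)$. Hence $\ex=o(r)$ in Lemma~\ref{lem:excess}. For fixed $t<\frac12$ and large $r$, the number of eigenvalues of $W$ within $t$ of one is at most $Ctr$, by \eqref{eq:riemann} and homogeneity. Letting $r\to\infty$ and then $t\to0$, we obtain $\|P-P_0\|_2^2=o(r)$. Since $\|P-P_1\|_2^2\le\deg\mathcal N_h$, it follows that
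\begin{equation}\label{eq:close}
\|P_1-P_0\|_2^2=o(r).
\end{equation}

The range of $P_0$ has an orthonormal basis of functions $\sqrt{2\alpha(z)}\,e^{-\alpha(z)t}e_z^h\,y_i(z)$. Here $z\in\Lambda_h$, $w_i(z)>1$, and $y_i(z)$ is a left singular vector of $c(z)b(z)$. So $LP_0$ is self-adjoint, with nonzero eigenvalues $(1+\alpha(z))^{-1}$. On the range of $P_1$, the eigenvalues of $L$ are $\mu_j=(1+h^m\overline{\sigma_j^{(r)}})^{-1}$.

Both $LP_0$ and $LP_1$ are contractions of rank $O(r)$. By \eqref{eq:close}, we therefore have $\|LP_1-LP_0\|_1=o(r)$. Thus $\tr(LP_1)^k-\tr(LP_0)^k=o(r)$ for each $k\ge1$, and likewise $\tr P_1-\tr P_0=o(r)$. Schur triangularization also gives
\[
\sum_j(\Im\mu_j)^2\le\|\Im(LP_1)\|_2^2\le\|LP_1-LP_0\|_2^2=o(r).
\]
Consequently, every weak limit of $r^{-1}\sum_j\delta_{\mu_j}$ on the closed unit disc is supported on $[-1,1]$. By \eqref{eq:riemann}, it has the same moments as the image of the probability measure $(2\pi)^{-d}V^{-1}\sum_i\one_{\{w_i>1\}}\dd z$ under $(1+\alpha)^{-1}$. The two measures therefore agree. They have no mass at zero, so the change of variables $\mu\mapsto\overline\mu^{-1}-1$ completes the proof.
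\end{proof}

\subsection{An illustrative example}

We consider the example of \cite{TBG}: the Dirichlet heat equation on $\Omega=(0,1)^2$, controlled on a square $\omega_{\rm con}$ and observed in $L_2(\omega_{\rm obs})$. Suppose first that $\omega=\omega_{\rm con}\cap\omega_{\rm obs}$ has positive area. With inputs in $L_2(\omega_{\rm con})$, the transfer function is not in $\Ht$, by Remark~\ref{rem:sharp}. With inputs in $H_0^1(\omega_{\rm con})$, Remark~\ref{rem:sob} gives
\[
\nu=2,\qquad w_1(x,\xi)=\frac{\one_\omega(x)}{2|\xi|^4},\qquad V=\frac{|\omega|}{4\sqrt2\,\pi}.
\]
Theorem~\ref{thm:weyl} then yields
\[
E_r(\cG)\sim\frac{|\omega_{\rm con}\cap\omega_{\rm obs}|}{4\pi\sqrt{2r}} .
\]
By Theorem~\ref{thm:points}, the optimal interpolation points, divided by $r$, become uniformly distributed on $[0,4\pi/|\omega|]$. The first $r$ eigenvalues of $-\Delta$, divided by $r$, fill only $[0,4\pi]$. So if $|\omega|<1$, no choice of residues makes the $r$ slowest poles asymptotically optimal.

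If the two squares are at positive distance and the inputs are in $L_2(\omega_{\rm con})$, Theorem~\ref{thm:sep} below gives $\log(1/E_r)\asymp\sqrt r$.

\section{Nonlocality and separated regions}\label{sec:beyond}

\subsection{The Weyl constant of a system is not local}

Formula \eqref{eq:scalar} is an integral over phase space, as in Weyl's law for eigenvalues. Optimal control problems for spatially invariant systems also decouple across frequencies \cite{BPD}. One might therefore expect that each $g(z)$ can be reduced on its own, so that the upper bound in \eqref{eq:bounds} is an equality. This is false, and no other density works either.

Let $\Omega=(-1,1)$, $\omega_-=(-1,0)$ and $\omega_+=(0,1)$. Put
\[
J=\begin{bmatrix}0&-1\\2&0\end{bmatrix},\qquad Z=J+J^*=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
With Dirichlet boundary conditions and $0<\varepsilon<1$, let
\[
\cA=-(I+J)\frac{\mathrm d^2}{\mathrm dx^2},\qquad\cB_\pm=\one_{\omega_\pm}(I\pm\varepsilon Z)^{1/2},\qquad\cC=(2I+Z)^{1/2}.
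\]
These are parabolic systems with $d=\nu=1$. Denote their transfer functions by $\cG_\pm$. Then $\cG_++\cG_-$ describes the same plant with both halves of the interval actuated.

\begin{theorem}[Nonlocality]\label{thm:nonlocal}
For all sufficiently small $\varepsilon>0$,
\[
V(\cG_++\cG_-)<V(\cG_+)+V(\cG_-).
\]
Consequently, there is no function $F$ such that $V=\int F(z,a(z),b(z),c(z))\dd z$ for all parabolic systems with $d=\nu=1$.
\end{theorem}

The proof is in Appendix~\ref{app:nonlocal}. It uses reduced states that each combine a wave packet in $\omega_+$ with one in $\omega_-$. It then shows that neither half can achieve the resulting gain alone, even by mixing arbitrarily many of its own packets.

\subsection{Separated control and observation}

When the control and observation regions are disjoint, $g$ vanishes and the Weyl term is absent. For the heat equation with regions at positive distance, we determine the order of the error. We use two known estimates for the Dirichlet Laplacian $\cA=-\Delta$.

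First, if two subsets $\omega,\omega'$ of $\Omega$ are at distance $\delta$, then
\begin{equation}\label{eq:DG}
\|\one_{\omega'}e^{-\zeta\cA}\one_\omega\|\le\exp\bigl(-\tfrac{\delta^2}4\Re\zeta^{-1}\bigr),\qquad\Re\zeta>0 .
\end{equation}
This is the Davies--Gaffney estimate for complex time, see \cite{CS}. Second, let $\Omega$ be convex or of class $C^2$, and let $\omega\subset\Omega$ be open and nonempty. Then
\begin{equation}\label{eq:obs}
\|e^{-T\cA}v\|\le e^{C/T}\Bigl(\int_0^T\|\one_\omega e^{-t\cA}v\|^2\dd t\Bigr)^{1/2},\qquad0<T\le1 .
\end{equation}
This follows from the spectral inequality of \cite{AEWZ} by the result of \cite{Miller}. The use of such unique continuation estimates to bound singular values from below is familiar from inverse problems, see \cite{KRS}.

\begin{theorem}[Separated regions]\label{thm:sep}
Let $\Omega\subset\R^d$ be a bounded connected domain that is convex or of class $C^2$. Let $\cA$ be the negative Dirichlet Laplacian, and let $\cB=\one_{\omega_{\rm con}}$ and $\cC=\one_{\omega_{\rm obs}}$ for nonempty open subsets at distance $\delta>0$. Then $\cG\in\Ht$, and there are $C_1,C_2>0$ such that, for all large $r$,
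\[
\exp(-C_1r^{1/d})\le E_r(\cG)\le\exp(-C_2r^{1/d}).
\]
\end{theorem}
\begin{proof}
The eigenvalues of $\cA$ satisfy $\lambda_j\asymp j^{2/d}$. For the upper bound, take a large integer $N$ and put
\[
T=\frac{\delta^2}{24N},\qquad\lambda_*=\frac{4N}T,\qquad f(\lambda)=e^{-T\lambda}\sum_{k<N}\frac{(T\lambda)^k}{k!}.
\]
Inserting the factor $2^{k-N}$ or $2^{N-k}$ into the exponential series gives
\begin{equation}\label{eq:filter}
0\le1-f(\lambda)\le2^{-N}e^{T\lambda},\qquad0\le f(\lambda)\le2^Ne^{-T\lambda/2}.
\end{equation}
We use the filtered modal truncation with impulse response
\[
\mathbf g_N(t)=\cC f(\cA)\one_{[0,\lambda_*]}(\cA)e^{-t\cA}\cB .
\]
Its order is at most $r_N=\#\{j\mid\lambda_j\le\lambda_*\}\le CN^d$. For large times, \eqref{eq:filter} gives
\[
\int_T^\infty\|\mathbf g-\mathbf g_N\|_2^2\dd t\le\frac1{2\lambda_1}\Bigl(r_N4^{-N}+\sum_{\lambda_j>\lambda_*}e^{-2T\lambda_j}\Bigr)\le CN^d4^{-N}.
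\]

For $t\le T$, both responses are small. The Dirichlet heat kernel is dominated by the Gaussian, so $\|\mathbf g(t)\|_2\le Ce^{-\delta^2/(8T)}=Ce^{-3N}$. Moreover,
\[
\cC f(\cA)e^{-t\cA}\cB=\sum_{k<N}\frac{(-T)^k}{k!}\,\mathbf g^{(k)}(t+T).
\]
On the disc with center $t+T$ and radius $(t+T)/2$, we have $\Re\zeta^{-1}\ge1/(3T)$. Thus $\|\mathbf g(\zeta)\|\le e^{-2N}$ there, by \eqref{eq:DG}. Cauchy's estimates bound the norm of the sum by $2^Ne^{-2N}$. By \eqref{eq:filter}, removing the modes above $\lambda_*$ changes it by at most the same amount. Since $\rank\mathbf g_N(t)\le r_N$, we get $\|\mathbf g_N(t)\|_2\le2\sqrt{r_N}\,e^{-N}$. Altogether $\cG\in\Ht$ and $E_{r_N}^2\le CN^d4^{-N}$, which proves the upper bound.

For the lower bound, let $0<T\le1$. Let $O_{\rm obs}$ and $O_{\rm con}$ map $v$ to the restriction of $e^{-t\cA}v$ to $(0,T)\times\omega_{\rm obs}$ and to $(0,T)\times\omega_{\rm con}$, respectively. The integral operator $H$ with kernel $\mathbf g(t+t')$ on $(0,T)^2$ equals $O_{\rm obs}O_{\rm con}^*$. By \eqref{eq:obs}, there are operators $M_{\rm obs}$ and $M_{\rm con}$ of norm at most $e^{C/T}$ such that
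\[
M_{\rm obs}O_{\rm obs}=M_{\rm con}O_{\rm con}=e^{-T\cA}.
\]
Hence $M_{\rm obs}HM_{\rm con}^*=e^{-2T\cA}$. The corresponding operator $H_r$ of a model of order $r$ has rank at most $r$, and $\|H-H_r\|_2\le\sqrt T\,\|\cG-\cG_r\|_{\Ht}$. It follows that
\[
e^{-2T\lambda_{r+1}}\le e^{2C/T}s_{r+1}(H)\le e^{2C/T}E_r(\cG).
\]
The choice $T=r^{-1/d}$ completes the proof.
\end{proof}

\section{Conclusions and future work}

For parabolic systems with distributed inputs and outputs and $2\nu>d$, the globally optimal $\Ht$ error obeys a Weyl law. For a scalar principal part, the constant can be read off from the coefficients. If that principal part is real and the constant is positive, so can the distribution of the optimal interpolation points. For systems, the constant exists but is in general nonlocal. For the heat equation with separated regions, the power law gives way to decay like $\exp(-C r^{1/d})$.

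We have not treated boundary control, nor determined the order of the error for regions that only touch. It also remains open whether $r^{-1/d}\log E_r$ converges in Theorem~\ref{thm:sep}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

Write $f=f_{lk}$ and $Y_h=R^h_{lk}-\widetilde R^h_{lk}$. Call a family $T_h$ \emph{negligible} if, for each $\eta>0$, only $o(h^{-d})$ of the numbers $s_j(T_h)$ exceed $\eta$. We write $\approx$ for equality up to a negligible family. Negligible families are closed under sums and under multiplication by bounded families. They include all families with $\|T_h\|_2^2=o(h^{-d})$.

It suffices to prove $Y_h\approx0$. Indeed, \eqref{eq:sv} with $\tau=0$ then gives, for every $\eta>0$,
\[
\limsup_{h\to0}h^d\varphi(Y_h)\le\int_0^\infty\min(\eta^2,Ct^{-2\nu/d})\dd t,
\]
and the right-hand side tends to zero with $\eta$.

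Fix $R\ge1$, let $\mathbb B_R\subset\R^d$ be the open ball of radius $R$, and put $\Pi_h=[\one_{\Omega\times\mathbb B_R}]_h$. If a bounded family $T_h$ has symbol $t$, then
\[
(2\pi h)^d\|(T_h-[t]_h)\Pi_h\|_2^2=\int\one_{\Omega\times\mathbb B_R}(z_h)\|T_he_z^h-e_z^ht(z_h)\|_2^2\dd z\to0
\]
by dominated convergence. The same holds for the adjoint, so
\begin{equation}\label{eq:comm}
T_h\Pi_h\approx[t]_h\Pi_h=\Pi_h[t]_h\approx\Pi_hT_h .
\end{equation}

We next show that $f(\cA_h)$ is concentrated on the range of $\Pi_h$. Let $N_h=\one_\Omega\one_{\mathbb B_R}(-ih\nabla)$. Its integral kernel gives
\[
(2\pi h)^d\|N_h\|_2^2=n|\Omega||\mathbb B_R|.
\]
For $z\in\Omega\times\mathbb B_R$ we have $\|N_he_z^h-e_z^h\|\to0$, because $e_z^h$ is concentrated at scale $\sqrt h$ in both position and rescaled frequency. Therefore $(2\pi h)^d\tr(N_h\Pi_h)$ and $(2\pi h)^d\tr\Pi_h$ also tend to $n|\Omega||\mathbb B_R|$. Expanding the square gives $\|N_h-\Pi_h\|_2^2=o(h^{-d})$.

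Let $\mathsf E$ be an extension operator from $\Omega$ to $\R^d$ that is bounded on both $L_2$ and $H^1$. By \eqref{eq:elliptic} and \eqref{eq:fbound}, we have $h\|\nabla\mathsf Ef(\cA_h)v\|\le C\|v\|$. Hence, with errors measured in operator norm,
\[
f(\cA_h)=\one_\Omega\mathsf Ef(\cA_h)=N_h\mathsf Ef(\cA_h)+O(1/R).
\]
Since $(I-\Pi_h)N_h\approx0$, we conclude that
\begin{equation}\label{eq:tight}
f(\cA_h)\approx\Pi_hf(\cA_h)+O(1/R).
\end{equation}

By Lemma~\ref{lem:res}, $f(\cA_h)$ has symbol $f(a)$, taken to be zero for $x\notin\Omega$, and $\|f(a)\|\le C\min(1,|\xi|^{-m})$. Take the families $\cB_{h,\varepsilon}$ and $\cC_{h,\varepsilon}$ of Definition~\ref{def:order}, with symbols $b_\varepsilon$ and $c_\varepsilon$. Combining \eqref{eq:tight} with three applications of \eqref{eq:comm} yields
\[
\cC_{h,\varepsilon}f(\cA_h)\cB_{h,\varepsilon}\approx[c_\varepsilon f(a)b_\varepsilon]_h\Pi_h+O_\varepsilon(1/R)=[c_\varepsilon f(a)b_\varepsilon]_h+O_\varepsilon(1/R).
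\]
As $R$ is arbitrary, $\cC_{h,\varepsilon}f(\cA_h)\cB_{h,\varepsilon}-[c_\varepsilon f(a)b_\varepsilon]_h$ is negligible. It differs from $Y_h$ by an operator of rank at most $C(\varepsilon/h)^d$. As $\varepsilon$ is arbitrary, $Y_h\approx0$. \qed

\subsection{Proof of Theorem~\ref{thm:nonlocal}}\label{app:nonlocal}

We work with the frozen systems and with $K=\lim h\Phi(\cD_h)=2V$. All constants below are independent of $h$ and $\varepsilon$. Put $a_0=I+J$ and $\tau=\xi^{-2}$. Note that $J^2=-2I$ and $a_0+a_0^*=\cC^*\cC$. The second identity shows that
\[
O_\xi\colon\C^2\to L_2(\R_+;\C^2),\qquad O_\xi v=|\xi|\,\cC e^{-t\xi^2a_0}v,
\]
is an isometry. For $x\in\omega_\pm$ we have
\[
\cO_{g(z)}\cO_{g(z)}^*=\tau\,O_\xi(I\pm\varepsilon Z)O_\xi^*,\qquad S_tO_\xi=O_\xi e^{-t\xi^2a_0}.
\]
We will also use $\int_\R\min(\xi^{-2},1)\dd\xi=4$.

\medskip\noindent\emph{Upper bound for $\cG_++\cG_-$.} Pair the centers $(x,\xi)$ and $(-x,\xi)$. Consider the plane in $\C^2\oplus\C^2$ spanned by the orthogonal vectors
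\[
v=(1,1,1,-1),\qquad(J\oplus J)v=(-1,2,1,2).
\]
It is invariant under $a_0\oplus a_0$, so its image under $O_\xi\oplus O_\xi$ is shift invariant. The compression of $Z\oplus(-Z)$ to this plane has trace $\frac44-\frac8{10}=\frac15$. In \eqref{eq:proj}, the plane therefore has cost
\[
4\tau-\tau(2+\varepsilon/5)+2=4\min(\tau,1)+2|\tau-1|-\varepsilon\tau/5 .
\]
The zero subspace has cost $4\tau$, and the full space has cost $4$. Choose the best of the three for each pair. For $|\tau-1|\le\varepsilon/40$, this saves at least $\varepsilon/20$ compared with $4\min(\tau,1)$. By \eqref{eq:riemann}, there is $c_1>0$ such that
\begin{equation}\label{eq:joint}
K(\cG_++\cG_-)\le\frac8\pi-c_1\varepsilon^2 .
\end{equation}

\medskip\noindent\emph{Lower bound for $\cG_\pm$.} For centers $z$ with $x\in\omega_\pm$, let $\Pi_z$ project onto the range of $O_\xi\otimes e_z^h$, and put $\Pi=\sum\Pi_z$. For a $2\times2$ matrix $M$, let $\widehat M$ act as $M$ on each of these ranges and as zero on their complement. The frozen system has
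\[
W=W_0\pm\varepsilon W_0\widehat Z,\qquad W_0=\sum_z\tau_z\Pi_z .
\]
Let $P$ be any projection admissible in \eqref{eq:proj}. Apply Lemma~\ref{lem:excess} to $W_0$, and write $D=P-P_0$. The projection $P_0$ is a sum of projections $\Pi_z$, so it commutes with every $\widehat M$. Since $\tr Z=0$,
\begin{equation}\label{eq:costpm}
\cost_W(P)=2\sum_z\min(\tau_z,1)+\ex\mp\varepsilon\tr(W_0\widehat ZP).
\end{equation}
By \eqref{eq:square},
\[
|\tr((W_0-\Pi)\widehat ZP)|=|\tr((W_0-\Pi)\widehat ZD)|\le\ex .
\]
It remains to estimate $\tr(\widehat ZP)=2\Re\tr X$, where $X=P\widehat JP$ acts on the range of $P$. The idea is that this range is almost invariant under $\widehat J$, whose eigenvalues are purely imaginary.

The operator $L'=2I-6L$ preserves the range of $P$. On the range of $\Pi_z$ it acts as $J_\xi=2I-6(I+\xi^2a_0)^{-1}$. We have $J_\xi=J$ for $\tau=1$, and
\[
\|J_\xi-J\|\le C\min(1,|\tau-1|)\le C|\tau-1|^{1/2}.
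\]
Thus $N=\widehat J-L'\Pi$ commutes with $P_0$, and $N^*N+NN^*\le C|W_0-I|$. Also $\|(I-\Pi)P\|_2^2=\|(I-\Pi)D\|_2^2\le\ex$. From $(I-P)L'P=0$ we get
\[
(I-P)\widehat JP=(I-P)[N,D]-(I-P)L'(I-\Pi)P .
\]
Together with $P\widehat J(I-P)=-P[\widehat J,D]$, this gives
\[
\|(I-P)\widehat JP\|_2\le C\sqrt\ex,\qquad\|P\widehat J(I-P)\|_2\le C\|D\|_2 .
\]
Since $\widehat J^2=-2\Pi$, we have
\[
X^2+2P=2P(I-\Pi)P-P\widehat J(I-P)\widehat JP,
\]
and so $\|X^2+2P\|_1\le2\ex+C\|D\|_2\sqrt\ex$. Every $\mu\in\C$ satisfies
\[
|\Re\mu|\le\min_\pm|\mu\pm i\sqrt2|\le|\mu^2+2|.
\]
Summing over the eigenvalues of $X$ and using Weyl's inequality, we obtain
\[
|\tr(\widehat ZP)|\le2\|X^2+2P\|_1\le C\bigl(\ex+\|D\|_2\sqrt\ex\bigr).
\]

For small $\varepsilon$, \eqref{eq:costpm} and Young's inequality now give
\[
\cost_W(P)\ge2\sum_z\min(\tau_z,1)+\frac\ex2-C_0\varepsilon^2\|D\|_2^2 .
\]
Apply the inequality of Lemma~\ref{lem:excess} with $t=2C_0\varepsilon^2$. The terms containing $\ex$ cancel, and we are left with
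\[
\cost_W(P)\ge2\sum_z\min(\tau_z,1)-t\,\#\{z\mid|\tau_z-1|<t\}.
\]
This holds for every admissible $P$. Multiplying by $h$ and using \eqref{eq:riemann}, we find
\[
K(\cG_\pm)\ge\frac4\pi-C\varepsilon^4 .
\]
Comparison with \eqref{eq:joint} proves the strict inequality for small $\varepsilon$.

Finally, $\cB_+$ and $\cB_-$ have disjoint supports. A local formula would therefore give $V(\cG_++\cG_-)+V(0)=V(\cG_+)+V(\cG_-)$, where $0$ is the system with $\cB=0$. Since $V(0)=0$, this is impossible. \qed

\end{document}
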